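# How Large Must a Sketched Confidence Ellipsoid Be? Lower Bounds and a Nearly Tail-Free Radius for Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The sketch-aware algorithm SGLB compresses the Hessian of a $d$-dimensional generalized linear bandit to $m$ rows with Frequent Directions. Its squared confidence radius contains a penalty $d\varepsilon_m$, where $\varepsilon_m$ measures the discarded spectral tail. We study how far this penalty can be reduced. For the estimator of SGLB, linear growth is unavoidable: on a logistic instance whose parameter lies on the boundary of the parameter ball, its squared error is $\Omega(m\varepsilon_m)$ for every reward sequence. A different estimator makes the dependence polylogarithmic. For bounded self-concordant models and a known horizon $T$, we construct a one-pass estimator with $\widetilde O(md)$ memory and amortized time whose squared radius is $\widetilde O(m)$ for every dimension and every spectrum. Smoothness of the link is essential. For Gaussian noise and links whose derivative lies in $[1,2]$ and is $(p-1)$-Hölder, $1<p<2$, the best dimension-free squared radius over all estimators is $\widetilde\Theta(T^{1-p/2})$ for each fixed $m\ge3$, with the lower bound holding at infinitely many horizons.

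## 1 Introduction

In a generalized linear bandit (GLB), the learner plays $x_t\in\mathbb R^d$ and sees a reward with mean $\mu(x_t^\top\theta_\star)$ (Filippi et al., 2010). Optimistic algorithms keep an ellipsoid that contains $\theta_\star$. Its shape is usually given by a $d\times d$ Hessian, which is expensive to store. A line of work starting with Kuzborskij et al. (2019) replaces this matrix by a Frequent Directions (FD) sketch with $m\ll d$ rows.

Anonymous (2027) combined this idea with the online mirror descent (OMD) estimator of Zhang et al. (2025). The resulting algorithm, SGLB, has squared radius $\widetilde O(\lambda+m+d\varepsilon_m)$, where $\lambda$ is the regularizer and $\varepsilon_m$ is the spectral error. The last term can grow linearly with $T$. The other radii that we know for this geometry are also polynomial in $\varepsilon_m$ (Table 1).

A sketch underestimates the Hessian, so at equal radius the sketched ellipsoid is already wider than the exact one. We ask whether the radius must grow as well.

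**Table 1:** Squared radii in the sketched norm, omitting constants and logarithms of $T/\delta$. Here $\lambda\ge1$ and $m'=m+d\ln(1+\varepsilon_m)$. The second and third rows require $\lambda=\Omega(d)$.

| Center | Model | Upper bound | Lower bound proved here |
|---|---|---|---|
| SOFUL (Kuzborskij et al., 2019) | linear | $(1+\varepsilon_m)m'+\lambda(1+\varepsilon_m)^2$ | |
| EOFD-MLogB (He et al., 2026) | logistic | $\lambda+(1+\varepsilon_m)m'$ | |
| SGLB (Anonymous, 2027) | self-concordant | $\lambda+m+d\varepsilon_m$ | $m\varepsilon_m$ |
| Algorithm 1 | self-concordant | $\lambda+m$ | |
| Best possible, uniformly in $d$ | $(p-1)$-Hölder slope | $mT^{1-p/2}$ | $T^{1-p/2}$ |

**Main Results.** The answer depends on the center of the ellipsoid and on the smoothness of the link.

- With the center of SGLB and $d>2m\ge4$, a better analysis can replace $d\varepsilon_m$ by $m\varepsilon_m$ and can go no further (Theorem 1). Under adaptive actions, even the unsketched ridge estimator needs a polynomially large radius (Proposition 1).
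- With a new center, the tail enters the radius only through its logarithm (Theorems 2 and 3). This holds for adaptive actions under the assumptions of SGLB. For nonlinear links, the horizon must be known and the curvature weights are evaluated at the predictions of our own algorithm.
- If the slope of the link is only Hölder continuous and $d$ may grow with $T$, no estimator has such a radius, even with unlimited memory. We determine the exponent of $T$ (Theorem 4).

**Technical Contribution.** The upper bound rests on one inequality. If the response vector is shrunk together with the sketch, then shrinking by $\rho$ reduces the error at least as much as raising the regularizer by $\rho$. We can therefore analyze the estimator with a regularizer equal to the *future* shrinkage, which decreases over time. The accumulated cost becomes a logarithm. A nonlinear link adds a second-order bias, which we control by gradient descent with step sizes proportional to the exploration bonus. The lower bound for SGLB exploits its projection step, which converts noise in forgotten directions into bias in a retained one.

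## 2 Preliminary

This section fixes the model and recalls the sketch and the estimator under study.

### 2.1 Generalized Linear Bandits

Let $\mathcal F_t$ contain everything determined before the reward $r_t$, including $x_t$. The actions may depend arbitrarily on the past. Write $z_t=x_t^\top\theta_\star$ and $\Theta=\{\theta:\|\theta\|_2\le S\}$. The constants $S,L>0$ and $R\ge0$ are known.

**Assumption 1 (Bounded Domain).** $\|x_t\|_2\le1$ for all available actions, and $\theta_\star\in\Theta$.

**Assumption 2 (Slope and Noise).** $0<\mu'\le L$ on $[-S,S]$, and $\mathbb E[e^{u(r_t-\mu(z_t))}\mid\mathcal F_t]\le e^{u^2\mu'(z_t)}$ whenever $R|u|\le1$.

**Assumption 3 (Self-Concordance).** $|\mu''|\le R\mu'$ on $\mathbb R$.

The exponential-family model of Anonymous (2027) satisfies these assumptions once $r_t$ and $\mu$ are divided by the dispersion. Indeed, for $R|u|\le1$ its centered log-moment generating function is
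$$\int_0^u(\mu(z+y)-\mu(z))\,dy\le\mu'(z)\int_0^{|u|}\!\int_0^y e^{Ry'}dy'\,dy\le u^2\mu'(z).$$
The notation $\widetilde O$ hides logarithms of $T/\delta$ and polynomial factors in $R,S,L$. It hides no dependence on $d$ or on the minimum slope.

### 2.2 Frequent Directions (Ghashami et al., 2016)

Given weights $w_t>0$, let $V_t=\sum_{i\le t}w_ix_ix_i^\top$. We describe FD through the Gram matrix $C_t$ of its sketch after round $t$. Starting from $C_0=0$,
$$C_t'=C_{t-1}+w_tx_tx_t^\top,\qquad C_t=(C_t'-\rho_tI)_+,\qquad \widetilde H_t=\lambda I+C_t. \tag{1}$$
Here $\rho_t$ is the $m$-th largest eigenvalue of $C'_t$, and $(\cdot)_+$ replaces negative eigenvalues by zero. Thus $\operatorname{rank}C_t<m$, $\operatorname{rank}C'_t\le m$ and $\rho_t\le w_t$. With $\bar\rho_t=\sum_{i\le t}\rho_i$, the standard FD guarantees are
$$V_t-\bar\rho_tI\preceq C_t\preceq V_t,\qquad \frac{\bar\rho_T}{\lambda}\le\varepsilon_m:=\min_{0\le k<m}\frac{\sum_{i>k}\lambda_i(V_T)}{\lambda(m-k)}\le\frac{\operatorname{Tr}V_T}{\lambda m}, \tag{2}$$
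where $\lambda_i(V_T)$ is the $i$-th largest eigenvalue.

### 2.3 SGLB (Anonymous, 2027)

Let $\eta=1+RS$ and $M_t=\widetilde H_{t-1}+\eta\mu'(x_t^\top\theta_{t-1})x_tx_t^\top$. From any $\theta_0\in\Theta$, SGLB computes
$$\theta_t=\arg\min_{\theta\in\Theta}\Big\{(\mu(x_t^\top\theta_{t-1})-r_t)\,x_t^\top\theta+\frac1{2\eta}\|\theta-\theta_{t-1}\|^2_{M_t}\Big\} \tag{3}$$
and applies (1) with $w_t=\mu'(x_t^\top\theta_t)$. For its prescribed $\lambda$, which is of order $d$, Theorem 1 of that paper gives, with probability $1-\delta$,
$$\|\theta_t-\theta_\star\|^2_{\widetilde H_t}=O\big(\lambda S^2+\eta\ln(1/\delta)+\eta^2m\ln(1+Lt/\lambda)+\eta^2d\bar\rho_t/\lambda\big).$$

## 3 Confidence Ellipsoids in the Sketched Geometry

We first show that two natural centers need large radii. We then construct one that does not.

### 3.1 The Bottleneck in Existing Centers

**Theorem 1 (Lower Bound for the OMD Center).** *Take Bernoulli rewards with the logistic link, $R=S=1$, $\eta=2$ and $\theta_\star=e_1$. Let $\lambda\ge1$, $m\ge2$, $d>2m$, and let $N$ be a positive multiple of $2m$. Play $e_1$ for $\lceil100\lambda^3\rceil N$ rounds, and then cycle through $e_2,\dots,e_{2m+1}$ for $N$ rounds. For every reward sequence, the final iterate of (3) satisfies*
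$$|e_1^\top(\theta_T-\theta_\star)|\ge\frac1{128\lambda^2},\qquad \|\theta_T-\theta_\star\|^2_{\widetilde H_T}\ge\frac{N}{1000\lambda}\ge\frac{m\varepsilon_m}{500}.$$
*Moreover, $\varepsilon_m\ge0.09N/(m\lambda)$.*

The first bound does not depend on $N$. The estimator is therefore inconsistent along $e_1$, although the sketch retains this direction and it is played in over 99% of the rounds.

The order $m\varepsilon_m$ is exact for the prescribed $\lambda$. An FD step subtracts $\rho_t\Pi_t$ for a projection $\Pi_t$ of rank at most $m$. Using $\Pi_t$ in place of $I_d$ in Lemmas 3 and 4 of Anonymous (2027) turns their trace terms $d\rho_t/\lambda$ into $m\rho_t/\lambda$.

One might instead try to approximate the unsketched estimator more closely. That estimator is itself a poor center.

**Proposition 1 (Lower Bound for the Ridge Center).** *Take $\mu(z)=z$, standard Gaussian noise, $w_t=1$ and $S=1$. Let $m\ge2$ divide $d$, and let $T=d^2+d$. For every $\lambda'\ge0$, there are a parameter and an adaptive action sequence such that, with probability $1-O(1/d)$,*
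$$\Big\|(V_T+\lambda'I)^{-1}\sum_{t\le T}r_tx_t-\theta_\star\Big\|^2_{C_T}\ge\frac d{36}=\Omega(\sqrt T).$$

Both proofs are in Appendix A.

### 3.2 Proposed Method

**Shrinking the Response.** Let $\Phi_t$ have the eigenvectors of $C'_t$, with each eigenvalue $c>0$ replaced by $(1-\rho_t/c)_+$ and zero eigenvalues kept. Then $C_t=\Phi_tC'_t$. For the linear model, we apply the same map to the response vector:
$$b_0=0,\qquad b_t=\Phi_t(b_{t-1}+r_tx_t),\qquad\widehat\theta_t=\widetilde H_t^{-1}b_t. \tag{4}$$
When the sketch forgets a direction, the estimator also forgets the noise collected there.

**Theorem 2 (Linear Link).** *Suppose Assumption 1 holds, $\mu(z)=z$, $w_t=1$, and the noise is conditionally $1$-sub-Gaussian. For any $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the estimator (4) satisfies, for all $t\ge1$,*
$$\|\widehat\theta_t-\theta_\star\|_{\widetilde H_t}\le\sqrt\lambda S+\sqrt{m\ln\Big(1+\frac{2t}{m\lambda}\Big)+(m+4)\ln\Big(2+\frac{2\bar\rho_t}\lambda\Big)+2\ln\frac1\delta}.$$

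**Linearizing the Link.** For a general link, we linearize $\mu$ at a pilot prediction $\widehat z_t$ made before $r_t$ is seen. The pilot averages $J$ gradient-descent predictors, one for each scale of future shrinkage. Set
$$G=R^2+L,\quad J=\lceil\log_2(T+3)\rceil,\quad\alpha_j=2^{j-2}\lambda,\quad\iota=\ln\frac{8J(T+1)}\delta,$$
$$\Gamma=2m(1+\ln(1+T)),\qquad \gamma=\big(\sqrt{\Gamma/\iota}+8\iota+80S\sqrt G\big)^{-1}.$$

**Algorithm 1.** Initialize $C_0=0$, $b_0=\widehat\theta_0=0$, and $u_{1,j}=0$, $W_{1,j}=1$ for $j\in[J]$. In round $t$, given $x_t$:

1. Compute $v_{t,j}=\|x_t\|_{(C_{t-1}+\alpha_jI)^{-1}}$ for each $j$.
2. Set $\widehat z_t=\sum_jW_{t,j}v_{t,j}\,x_t^\top u_{t,j}\big/\sum_jW_{t,j}v_{t,j}$, with $\widehat z_t=0$ if $x_t=0$.
3. Choose $\omega_t\in(0,1]$ and set $w_t=\omega_t\mu'(\widehat z_t)$. The default is $\omega_t=1$.
4. Observe $r_t$ and set $g_t=\omega_t(\mu(\widehat z_t)-r_t)$.
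5. Apply (1). Set $b_t=\Phi_t\big(b_{t-1}+(w_t\widehat z_t-g_t)x_t\big)$ and $\widehat\theta_t=\widetilde H_t^{-1}b_t$.
6. Let $u_{t+1,j}$ be the Euclidean projection of $u_{t,j}-\gamma Sv_{t,j}g_tx_t$ onto $\Theta$.
7. Set $q_{t,j}=\gamma v_{t,j}g_t(\widehat z_t-x_t^\top u_{t,j})/S$ and $W_{t+1,j}=1+W_{t,j}(1+q_{t,j})_+$.

**Theorem 3 (Self-Concordant Links).** *Under Assumptions 1–3, let $\lambda\ge2G$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $t\le T$,*
$$\|\widehat\theta_t-\theta_\star\|_{\widetilde H_t}\le\beta_t:=\sqrt\lambda S+(23+262RS)\Big(2+\log_2\Big(1+\frac{\bar\rho_t}\lambda\Big)\Big)\frac\iota\gamma .$$
*Since $\bar\rho_t/\lambda\le T$, we have $\beta_t^2=\widetilde O(\lambda+m)$ for every action sequence.*

The proofs are in Appendices B and C. The order $m$ cannot be improved: playing $m-1$ orthogonal actions with Gaussian noise causes no shrinkage and gives an $(m-1)$-dimensional Gaussian location problem.

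**Overall Complexity.** The proofs of Theorems 2 and 3 use only three facts about (1): $\rho_t\ge0$ is $\mathcal F_t$-measurable, $\bar\rho_T\le\operatorname{Tr}V_T$, and $\operatorname{rank}C_t'\le m$. They therefore also cover the buffered implementation of FD, with $2m$ in place of $m$. There, $\Phi_t$ needs to be applied only at compression steps. Each $\alpha_j$ needs one inverse Gram matrix of order at most $2m$, maintained by block inversion. Memory and amortized update time are $O(md+(m^2+d)\log T)$.

## 4 Analysis and Discussion

We now show that smoothness is needed, and then turn to regret.

### 4.1 A Lower Bound for Every Center

For $p\in(1,2)$, let $\mathcal L_p$ be the class of links with $1\le\mu'\le2$ and $|\mu'(z)-\mu'(z')|\le4|z-z'|^{p-1}$. At the endpoint $p=2$, such links are self-concordant wherever $\mu''$ exists. All slopes are within a factor two of one, so we use unit weights.

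**Theorem 4 (Hölder Links).** *Fix $p\in(1,2)$. Let $S=1$, $w_t=1$, and $r_t=\mu(z_t)+\mathcal N(0,1)$ with independent noise.*

*(a) For every $\mu\in\mathcal L_p$, every $d$ and every adaptive action sequence, run Algorithm 1 with $R=0$, $L=2$, $\lambda=4$ and $\omega_t=1/\mu'(\widehat z_t)$. With probability at least $1-\delta$, for all $t\le T$,*
$$\|\widehat\theta_t-\theta_\star\|^2_{\widetilde H_t}=\widetilde O(mT^{1-p/2}).$$

*(b) There are $\mu\in\mathcal L_p$, $c_p>0$ and infinitely many $T$ with the following property. For a fixed action sequence in dimension $d=\Theta(\sqrt{T/\ln T})$, every $3\le m<d$, and every estimator $\widehat\theta$ with access to all the data, some $\theta_\star\in\Theta$ gives*
$$\Pr\Big[\|\widehat\theta-\theta_\star\|_{C_T}^2\ge c_p\,T^{1-p/2}/\ln^4T\Big]\ge1/3.$$

Thus Theorem 3 fails for every Hölder exponent below one. The proof is in Appendix D.

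### 4.2 Regret Analysis

Let $x_t^\star$ be the best action in the finite set $\mathcal X_t$, and let $z_t^\star=x_t^{\star\top}\theta_\star$. Define $\mathrm{Regret}_T=\sum_t(\mu(z_t^\star)-\mu(z_t))$, $\kappa_\star=T/\sum_t\mu'(z_t^\star)$, and $\kappa_{\mathcal X}=1/\min_{t,\,x\in\mathcal X_t}\mu'(x^\top\theta_\star)$.

**Corollary 1.** *In the setting of Theorem 3 with $\omega_t=1$, let $x_t$ maximize $x^\top\widehat\theta_{t-1}+\beta_{t-1}\|x\|_{\widetilde H_{t-1}^{-1}}$ over $\mathcal X_t$. With probability at least $1-\delta$,*
$$\mathrm{Regret}_T=\widetilde O\Big(\sqrt{(\lambda+m)m(1+\varepsilon_m)T/\kappa_\star}+\kappa_{\mathcal X}(\lambda+m)m(1+\varepsilon_m)\Big).$$

The leading term grows as $\varepsilon_m^{1/2}$, compared with $\varepsilon_m^{3/2}$ in Theorem 2 of Anonymous (2027). In each bound, $\varepsilon_m$ belongs to the algorithm's own trajectory. That paper also suggests that a warm-up phase might yield the constant $\kappa_{\mathcal X}$. Corollary 1 obtains it without one.

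The regret, unlike the radius, must remain polynomial in the tail if it is to be free of $d$. Offer $\{\epsilon e_1,\dots,\epsilon e_{2T}\}$ with $\epsilon\le1$, and let $\theta_\star=Se_i$ for a uniform $i$. Any learner misses action $i$ altogether with probability at least $1/2$, so its expected regret is $\Omega(T\epsilon)$. By (2), $m\lambda\varepsilon_m\le\tau:=LT\epsilon^2$. A tail budget $\tau$ therefore costs $\Omega(\sqrt{\tau T})$, which matches the tail term of Corollary 1 when $\lambda$ is of order $m$.

### 4.3 Discussion

**Comparison with Robust Frequent Directions.** Luo et al. (2019) and Chen et al. (2020) add the *past* shrinkage to the sketch and work with $\widetilde H_t+\bar\rho_tI$. For linear bandits, this already gives regret with square-root dependence on the tail. In that larger norm, one unplayed direction forces a squared radius of at least $(\lambda+\bar\rho_t)S^2$. Our decreasing regularizer appears only in the analysis and leaves the norm unchanged.

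**Comparison with Debiased Estimation.** Linearizing at a pilot is a standard device in semiparametric inference, where the pilot must converge at about the fourth-root rate (Chernozhukov et al., 2018). Lin et al. (2023) use it with adaptive data. Our pilot combines online GLMtron updates (Kakade et al., 2011; Foster & Rakhlin, 2020), Prod weights with confidences (Cesa-Bianchi et al., 2007; Gaillard et al., 2014), and a fixed-share step (Herbster & Warmuth, 1998). The smoothed norm in Appendix C is in the spirit of Pinelis (1994).

**Comparison with Other Lower Bounds.** Proposition 1 aligns an action with past noise, an idea used for unsketched regression by Lattimore (2023). Theorem 4(b) uses the moment-matching method for nonsmooth functionals (Lepski et al., 1999; Cai & Low, 2011).

## 5 Conclusion

For self-concordant links, a polynomial sketching penalty in the radius is necessary for the OMD center and avoidable with another center. For rougher links in growing dimension, a polynomially large radius is necessary for every center. Our results have three limitations. Theorem 1 is proved only for a parameter on the boundary of $\Theta$. We do not claim that the logarithms or the powers of $R,S,L$ in Theorem 3 are optimal. Its constants are large, and we have not tested the algorithm empirically.

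## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- M. Abeille, L. Faury, and C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*, 2021.
- Anonymous. Sketch-aware generalized linear bandits: Efficient one-pass updates via Frequent Directions. Submitted to *ICLR*, 2027.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- C. Chen, L. Luo, W. Zhang, Y. Yu, and Y. Lian. Efficient and robust high-dimensional linear contextual bandits. *IJCAI*, 2020.
- V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.
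- S. Filippi, O. Cappé, A. Garivier, and C. Szepesvári. Parametric bandits: The generalized linear case. *NeurIPS*, 2010.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
- M. Ghashami, E. Liberty, J. Phillips, and D. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 2016.
- L. He, Y.-J. Zhang, S. Yang, and L. Zhang. Efficient multinomial logistic bandit via Frequent Directions. arXiv:2606.11968, 2026.
- M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.
- S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.
- I. Kuzborskij, L. Cella, and N. Cesa-Bianchi. Efficient linear bandits through matrix sketching. *AISTATS*, 2019.
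- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- L. Lin, K. Khamaru, and M. Wainwright. Semi-parametric inference based on adaptively collected data. arXiv:2303.02534, 2023.
- L. Luo, C. Chen, Z. Zhang, W.-J. Li, and T. Zhang. Robust Frequent Directions with application in online learning. *JMLR*, 2019.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- Y.-J. Zhang, S.-A. Xu, P. Zhao, and M. Sugiyama. Generalized linear bandits: Almost optimal regret with one-pass update. *NeurIPS*, 2025.

## A Proofs for Section 3.1

### A.1 Proof of Theorem 1

**Roadmap.** If the first coordinate stays near one, the constraint leaves little room for the others. Each gradient step in a forgotten direction then triggers a strong projection. Together, these projections pull the first coordinate away from one.

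Let $N_1=\lceil100\lambda^3\rceil N$ and $a=1/(128\lambda^2)$. All actions are basis vectors, so $V_t$, $C_t$ and $M_t$ are diagonal. All weights lie in $[0.19,1/4]$. The optimality condition for (3) gives a multiplier $\nu_t\ge0$ with
$$(M_t+\nu_tI)\theta_t=M_t\theta_{t-1}-2(\mu(x_t^\top\theta_{t-1})-r_t)x_t. \tag{5}$$
For $t>N_1$, the first coordinate of (5) reads
$$\theta_t(1)=\frac{\theta_{t-1}(1)}{1+\nu_t/M_t(1,1)},\qquad\text{where } M_t(1,1)\le\lambda+\frac{N_1}4\le27\lambda^3N. \tag{6}$$

Suppose that $\theta_T(1)>1-a$. By (6), $\theta_t(1)>1-a$ for all $N_1\le t\le T$. Since $\|\theta_t\|_2\le1$, every other coordinate of these iterates has absolute value at most $\sqrt{2a}=1/(8\lambda)$.

**The multipliers are large.** Call a round $t>N_1$ with $x_t=e_i$ *fresh* if $C_{t-1}(i,i)=0$. At the start of each cycle, fewer than $m$ diagonal entries are nonzero. The others remain zero until they are played, so at least $N/2$ rounds are fresh.

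In a fresh round, $M_t(i,i)\le\lambda+1/2\le3\lambda/2$. Also $|\mu(\theta_{t-1}(i))-r_t|\ge1/2-1/32$, because $r_t\in\{0,1\}$. Coordinate $i$ of (5) yields
$$\frac{15}{16}\le\frac{2M_t(i,i)+\nu_t}{8\lambda},$$
so $\nu_t\ge3\lambda$. By (6) and Bernoulli's inequality,
$$\theta_T(1)\le\Big(1+\frac1{9\lambda^2N}\Big)^{-N/2}\le\Big(1+\frac1{18\lambda^2}\Big)^{-1}<1-a.$$
This contradiction proves the first claim.

**The sketched norm.** The first phase causes no shrinkage, so $\bar\rho_T\le N/4$. By (2), $C_T(1,1)\ge0.19N_1-N/4\ge18\lambda^3N$. Hence
$$\|\theta_T-\theta_\star\|^2_{\widetilde H_T}\ge18\lambda^3Na^2\ge\frac N{1000\lambda}.$$
Taking $k=1$ in (2) gives $\varepsilon_m\le N/(4\lambda(m-1))\le N/(2m\lambda)$. Finally, $V_T$ has $2m$ diagonal entries of size at least $0.19N/(2m)$. At least $m$ of them lie outside the top $k$ for any $k<m$, so $\varepsilon_m\ge0.09N/(m\lambda)$. ∎

### A.2 Proof of Proposition 1

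Make $d$ passes through $e_1,\dots,e_d$. The sketch returns to zero every $m$ rounds, so $C_{d^2}=0$ while $V_{d^2}=dI$. The accumulated noise is $\Xi=\sum_{t\le d^2}(r_t-z_t)x_t\sim\mathcal N(0,dI)$.

Now play a unit vector $u$ for $d$ rounds, with total noise $\xi'\sim\mathcal N(0,d)$. Then $C_T=d\,uu^\top$, and the ridge error along $u$ is
$$\frac{u^\top\Xi+\xi'-\lambda'u^\top\theta_\star}{2d+\lambda'}.$$
If $\lambda'\le d$, take $\theta_\star=0$ and $u=\Xi/\|\Xi\|_2$. Since $\|\Xi\|_2^2$ has mean $d^2$ and variance $2d^3$, Chebyshev's inequality makes the numerator at least $d/2$ with probability $1-O(1/d)$. If $\lambda'>d$, take $u=\theta_\star=e_1$. The numerator is then at most $-\lambda'/2$ with probability $1-O(1/d)$. In both cases the error along $u$ has absolute value at least $1/6$. ∎

## B Proof of Theorem 2

### B.1 Main Proof

**Roadmap.** We apply the method of mixtures (Abbasi-Yadkori et al., 2011) with a prior precision that falls by $\rho_i$ in round $i$. A union bound over its initial value lets us end near $\lambda$.

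Write $f(C,\alpha)=\ln\det(I+C/\alpha)$ and $s_t=b_t-C_t\theta_\star$. Since $\widehat\theta_t-\theta_\star=\widetilde H_t^{-1}(s_t-\lambda\theta_\star)$,
$$\|\widehat\theta_t-\theta_\star\|_{\widetilde H_t}\le\sqrt\lambda S+\|s_t\|_{\widetilde H_t^{-1}}. \tag{7}$$
The identity $C_i=\Phi_iC'_i$ gives $s_i=\Phi_i(s_{i-1}+\xi_ix_i)$, where $\xi_i=r_i-z_i$.

For an integer $n\ge2$, let $a_i=n\lambda/2-\bar\rho_i$. Define
$$\Psi(s,C,a)=\exp\Big(\tfrac12\|s\|^2_{(C+aI)^{-1}}-\tfrac12f(C,a)\Big)=\mathbb E_{u\sim\mathcal N(0,I/a)}\,e^{u^\top s-u^\top Cu/2}.$$
Let $Z_i=(a_i/a_0)^{m/2}\Psi(s_i,C_i,a_i)$ if $a_i>0$, and $Z_i=0$ otherwise. When $a_{i-1}>0$, Lemma 1 below gives
$$Z_i\le(a_{i-1}/a_0)^{m/2}\,\Psi(s_{i-1}+\xi_ix_i,\;C_{i-1}+x_ix_i^\top,\;a_{i-1}).$$
The integral form of $\Psi$ and sub-Gaussianity then give $\mathbb E[Z_i\mid\mathcal F_i]\le Z_{i-1}$. Also $Z_0=1$. By Ville's inequality and $\sum_{n\ge2}n^{-2}<1$, with probability at least $1-\delta$ we have $Z_i\le n^2/\delta$ for all $n$ and $i$.

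Given $t$, choose
$$n=\lfloor2+2\bar\rho_t/\lambda\rfloor,\qquad\text{so that}\quad\lambda/2<a_t\le\lambda. \tag{8}$$
Then
$$\|s_t\|^2_{\widetilde H_t^{-1}}\le\|s_t\|^2_{(C_t+a_tI)^{-1}}\le f(C_t,a_t)+m\ln\frac{a_0}{a_t}+2\ln\frac{n^2}\delta.$$
Here $a_0/a_t\le n$, and $f(C_t,a_t)\le m\ln(1+2t/(m\lambda))$ by the AM–GM inequality. Substituting into (7) completes the proof. ∎

### B.2 Supporting Lemma

**Lemma 1 (Shrinkage Pays for Regularization).** *For every $\alpha>0$ and $s\in\mathbb R^d$:*

*(a) $\|\Phi_ts\|_{(C_t+\alpha I)^{-1}}\le\|s\|_{(C'_t+(\alpha+\rho_t)I)^{-1}}$.*

*(b) $f(C_t',\alpha+\rho_t)\le f(C'_t,\alpha)\le f(C_t,\alpha)+m\ln(1+\rho_t/\alpha)$.*

*Proof.* All the matrices commute, so consider one eigenvalue $c$ of $C'_t$ and write $\rho=\rho_t$. In (a), an eigenvalue $c\le\rho$ contributes zero to the left side. For $c>\rho$, we need
$$\frac{(c-\rho)^2}{c^2(c-\rho+\alpha)}\le\frac1{c+\rho+\alpha}.$$
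This follows by adding $(c-\rho)^2(c+\rho)\le c^2(c-\rho)$ and $\alpha(c-\rho)^2\le\alpha c^2$.

For (b), $f$ is nonincreasing in $\alpha$. Each of the at most $m$ nonzero eigenvalues satisfies $(c+\alpha)/((c-\rho)_++\alpha)\le1+\rho/\alpha$. ∎

## C Proof of Theorem 3

### C.1 Main Proof

**Roadmap.** We keep the decreasing regularizer and cut time into intervals on which it changes by at most a factor of two. There are logarithmically many such intervals. On each, Lemma 5 bounds the noise and the linearization bias by $\widetilde O(\sqrt m)$.

Define the noise, its variance proxy, the pilot error and the linearization remainder by
$$\xi_i=\omega_i(r_i-\mu(z_i)),\qquad\sigma_i^2=\omega_i\mu'(z_i),\qquad D_i=\omega_i(\mu(\widehat z_i)-\mu(z_i))(\widehat z_i-z_i),$$
$$\Delta_i=\omega_i\big(\mu(z_i)-\mu(\widehat z_i)-\mu'(\widehat z_i)(z_i-\widehat z_i)\big).$$
We have $|\widehat z_i|\le S$, $D_i\ge0$ and $v_{i,j}\le G^{-1/2}$. With $s_i=b_i-C_i\theta_\star$, inequality (7) still holds, and step 5 gives
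$$s_i=\Phi_i\big(s_{i-1}+(\xi_i+\Delta_i)x_i\big).$$
Call an interval $[i_0,i_1]\subseteq[T]$ *$j$-short* if $\bar\rho_{i_1-1}-\bar\rho_{i_0-1}\le\alpha_j$.

**One step.** Fix $n\in\{2,\dots,T+2\}$ and let $a_i=n\lambda/2-\bar\rho_i$. When $a_{i-1}>\lambda/2$, put
$$P_i=(C'_i+a_{i-1}I)^{-1},\qquad c_i=\frac{\gamma\,s_{i-1}^\top P_ix_i}{(1+\gamma^2\|s_{i-1}\|^2_{P_i})^{1/2}}.$$
Otherwise put $c_i=0$. These quantities are $\mathcal F_i$-measurable, and $|c_i|\le\|x_i\|_{P_i}\le G^{-1/2}$ in the first case.

While $a_i>\lambda/2$, let $N_i=(1+\gamma^2\|s_i\|^2_{(C_i+a_iI)^{-1}})^{1/2}$. Lemma 1(a) and the triangle inequality give
$$N_i\le\big(1+\gamma^2\|s_{i-1}+\xi_ix_i\|_{P_i}^2\big)^{1/2}+\gamma\|x_i\|_{P_i}|\Delta_i|.$$
Expand the square and use $\sqrt{A^2+y}\le A+y/(2A)$ with $A=(1+\gamma^2\|s_{i-1}\|_{P_i}^2)^{1/2}$. Since $1\le A\le N_{i-1}$,
$$N_i\le N_{i-1}+\gamma c_i\xi_i+\tfrac12\gamma^2\|x_i\|^2_{P_i}\xi_i^2+\gamma\|x_i\|_{P_i}|\Delta_i|. \tag{9}$$

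**The good event.** Assume the event of Lemma 5. Assume also that Lemma 4(a) holds with $i_0=1$ for each of the $T+1$ sequences $(c_i)$. The total failure probability is at most $(2e+2J+1)(T+1)e^{-\iota}\le\delta$, because $J\ge2$.

**Combining the bounds.** Given $t$, choose $n$ by (8). Since $\bar\rho_t\le LT\le\lambda T/2$, we have $n\le T+2$ and $a_0\le\lambda+\bar\rho_t<2\alpha_J$. The sets
$$I_j=\{i\le t:\alpha_j\le a_{i-1}<2\alpha_j\},\qquad j\in[J],$$
therefore partition $[t]$, and each nonempty $I_j$ is a $j$-short interval. At most $J_t:=2+\log_2(1+\bar\rho_t/\lambda)$ of them are nonempty. On $I_j$ we have $\|x_i\|_{P_i}\le v_{i,j}$.

Summing (9) and applying Lemmas 4(a) and 5 yields
$$N_t\le1+(7J_t\iota+\iota)+\tfrac{29}2J_t\iota+\gamma\sum_j\sum_{i\in I_j}v_{i,j}|\Delta_i|.$$
Since $a_t\le\lambda$ and $1+\iota\le J_t\iota$,
$$\|s_t\|_{\widetilde H_t^{-1}}\le\frac{N_t}\gamma\le\frac{23J_t\iota}\gamma+\sum_j\sum_{i\in I_j}v_{i,j}|\Delta_i|. \tag{10}$$
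By Lemmas 2(a) and 5, the last sum is at most $262RSJ_t\iota/\gamma$. Together with (7), this proves the theorem. ∎

### C.2 Supporting Lemmas

Lemma 2 is the only step in this appendix that uses Assumption 3.

**Lemma 2 (Link Inequalities).** *(a) $|\Delta_i|\le RD_i$. (b) $\sigma_i^2\le3w_i+R^2D_i$.*

*Proof.* Integrating Assumption 3 gives
$$|\mu'(y)-\mu'(y')|\le R|\mu(y)-\mu(y')|,\qquad\mu'(y)\le e^{R|y-y'|}\mu'(y'). \tag{11}$$
For (a), take $y'=\widehat z_i$ and integrate the first inequality over $y$ between $\widehat z_i$ and $z_i$. For (b), if $R|z_i-\widehat z_i|\le1$, the second inequality gives $\sigma_i^2\le ew_i$. Otherwise the first gives $\sigma_i^2\le w_i+R\omega_i|\mu(z_i)-\mu(\widehat z_i)|\le w_i+R^2D_i$. ∎

**Lemma 3 (Local Elliptical Potential).** *Every $j$-short interval $I$ satisfies $\sum_{i\in I}w_iv_{i,j}^2\le\Gamma$.*

*Proof.* Since $w_iv_{i,j}^2\le1$,
$$w_iv_{i,j}^2\le2\ln(1+w_iv_{i,j}^2)=2f(C'_i,\alpha_j)-2f(C_{i-1},\alpha_j).$$
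By Lemma 1(b), the sum over $I=[i_0,i_1]$ is at most
$$2f(C'_{i_1},\alpha_j)+2m\sum_{i=i_0}^{i_1-1}\frac{\rho_i}{\alpha_j}\le2m\ln(1+T)+2m.\qquad∎$$

**Lemma 4 (Scalar Concentration).** *Fix $i_0$, and let $c_i$ be $\mathcal F_i$-measurable with $|c_i|\le2G^{-1/2}$. Each of (a) and (b) holds with probability at least $1-e^{-\iota}$, simultaneously for all intervals starting at $i_0$.*

*(a) $\gamma\sum c_i\xi_i\le\gamma^2\sum c_i^2\sigma_i^2+\iota$.*

*(b) $\sum\min\{1,\gamma^2c_i^2\xi_i^2\}\le4\gamma^2\sum c_i^2\sigma_i^2+\iota$.*

*(c) For each $i$, $\Pr[|\xi_i|>\iota\sqrt G]\le2e^{1-\iota}$.*

*Proof.* Assumption 2 and $\omega_i\le1$ give $\mathbb E[e^{u\xi_i}\mid\mathcal F_i]\le e^{u^2\sigma_i^2}$ for $R|u|\le1$. Since $R\gamma|c_i|\le2\gamma\le1$, Ville's inequality proves (a).

Expanding at $u=0$ gives $\mathbb E[\xi_i^2\mid\mathcal F_i]\le2\sigma_i^2$. Since $e^y\le1+2y$ on $[0,1]$, each summand $X_i$ on the left of (b) has $\mathbb E[e^{X_i}\mid\mathcal F_i]\le e^{4\gamma^2c_i^2\sigma_i^2}$. Ville's inequality proves (b).

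Part (c) is Chernoff's bound with $u=\pm G^{-1/2}$. ∎

**Lemma 5 (Pilot Accuracy).** *With probability at least $1-(2e+2J)Te^{-\iota}$, for every $j$ and every $j$-short interval $I$,*
$$\sum_{i\in I}v_{i,j}D_i\le\frac{262S\iota}\gamma,\qquad\gamma^2\sum_{i\in I}v_{i,j}^2\sigma_i^2\le7\iota,\qquad\gamma^2\sum_{i\in I}v_{i,j}^2\xi_i^2\le29\iota.$$

*Proof.* Assume $|\xi_i|\le\iota\sqrt G$ for all $i$. For every $j$ and $i_0$, assume Lemma 4(a) with $c_i=v_{i,j}(\widehat z_i-z_i)/S$, and Lemma 4(b) with $c_i=v_{i,j}$. A union bound gives the stated probability. On this event, $\gamma v_{i,j}|\xi_i|\le1/8$, so the minimum in Lemma 4(b) is inactive.

We have $g_i=\omega_i(\mu(\widehat z_i)-\mu(z_i))-\xi_i$. Hence
$$g_i(\widehat z_i-z_i)=D_i-\xi_i(\widehat z_i-z_i),\qquad g_i^2\le2LD_i+2\xi_i^2. \tag{12}$$
Also $\gamma v_{i,j}|g_i|\le\gamma(2S\sqrt G+\iota)\le1/4$, so $|q_{i,j}|\le2\gamma v_{i,j}|g_i|\le1/2$.

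**Weights.** Step 2 ensures $\sum_jW_{i,j}q_{i,j}=0$, so $\sum_jW_{i,j}=Ji$. Fix $j$ and $I=[i_0,i_1]$, and drop the index $j$. Since $W_{i_0}\ge1$, we have $\prod_I(1+q_i)\le W_{i_1+1}\le J(T+1)$. The bound $\ln(1+q)\ge q-q^2$ gives
$$\frac\gamma S\sum_Iv_ig_i(\widehat z_i-x_i^\top u_i)\le\ln(J(T+1))+4\gamma^2\sum_Iv_i^2g_i^2. \tag{13}$$

**Gradient steps.** Step 6 gives
$$\|u_{i+1}-\theta_\star\|_2^2\le\|u_i-\theta_\star\|_2^2-2\gamma Sv_ig_i(x_i^\top u_i-z_i)+\gamma^2S^2v_i^2g_i^2.$$
Summing over $I$ and using $\|u_{i_0}-\theta_\star\|_2\le2S$,
$$\frac\gamma S\sum_Iv_ig_i(x_i^\top u_i-z_i)\le2+\frac{\gamma^2}2\sum_Iv_i^2g_i^2. \tag{14}$$

**Combining the bounds.** Let
$$Y=\frac\gamma S\sum_Iv_iD_i,\qquad Q=\gamma^2\sum_Iv_i^2\sigma_i^2,\qquad U=\gamma^2\sum_Iv_i^2D_i.$$
Add (13) and (14), and note that $2+\ln(J(T+1))\le\iota$. By (12) and the assumed events,
$$Y\le\iota+(4Q+\iota)+9LU+9(4Q+\iota)=11\iota+40Q+9LU.$$
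Lemmas 2(b) and 3, with $\gamma^2\Gamma\le\iota$, give $Q\le3\iota+R^2U$. The choice of $\gamma$ gives $U\le\gamma SG^{-1/2}Y\le Y/(80G)$. Therefore
$$Y\le131\iota+40GU\le131\iota+Y/2.$$
It follows that $Y\le262\iota$ and $Q\le3\iota+Y/80\le7\iota$. The third sum is at most $4Q+\iota\le29\iota$. ∎

## D Proof of Theorem 4

### D.1 Upper Bound

Assumption 2 holds with $R=0$ and $L=2$. Since $\sigma_i^2\le2\le3w_i$, the conclusion of Lemma 2(b) holds as well. Lemma 5 and (10) therefore remain valid.

Now $D_i\ge(\widehat z_i-z_i)^2/2$, so $|\Delta_i|\le4|\widehat z_i-z_i|^p\le8D_i^{p/2}$. Lemma 3 and the Cauchy–Schwarz inequality give $\sum_{I_j}v_{i,j}\le\sqrt{T\Gamma}$. By Hölder's inequality,
$$\sum_{I_j}v_{i,j}|\Delta_i|\le8\Big(\sum_{I_j}v_{i,j}D_i\Big)^{p/2}\Big(\sum_{I_j}v_{i,j}\Big)^{1-p/2}\le8\Big(\frac{262\iota}\gamma\Big)^{p/2}(T\Gamma)^{1/2-p/4}.$$
The square of the right side is $\widetilde O(mT^{1-p/2})$. Substitute into (10) and (7). ∎

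### D.2 Lower Bound

**Roadmap.** We build two priors whose reward distributions are almost identical. They differ in a linear functional that the sketch measures with weight of order $T$. Below, $c$ denotes positive constants depending only on $p$.

**The link.** Let $\varphi(y)=\frac34y+\frac18|y|^p$ on $[-1,1]$, extended by its tangent lines, and let $\mu=\varphi^{-1}$. Then $1/2\le\varphi'\le1$ and $|\varphi'(y)-\varphi'(y')|\le\frac12|y-y'|^{p-1}$. Since $\mu'=1/\varphi'(\mu)$, we have $\mu\in\mathcal L_p$.

**The design and the priors.** For large $n$, set
$$K=\lceil\log_2n\rceil,\qquad\ell=5nK,\qquad T=n\ell,\qquad h=(2K\ell)^{-1/2}.$$
In dimension $d=n+1$, play each action $(e_0+e_i)/\sqrt2$, $i\in[n]$, exactly $\ell$ times.

For $b\in\{0,1\}$, let $\pi_b(k)=2\cdot4^{-K}\binom{2K}{K+k}$ on the integers $|k|\le K$ with $k\equiv b\pmod2$. These are symmetric probability distributions with second moment at most $K$. Under prior $b$, draw $k_1,\dots,k_n$ independently from $\pi_b$, and set
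$$\zeta_i=\varphi(hk_i),\qquad\bar\zeta_b=\mathbb E_b\zeta_i,\qquad\theta_\star=\sqrt2\,(\bar\zeta_b,\ \zeta_1-\bar\zeta_b,\dots,\zeta_n-\bar\zeta_b).$$
Since $\zeta_i^2\le h^2K^2=1/(10n)$, we have $\|\theta_\star\|_2^2\le(2+8n)/(10n)\le1$. Action $i$ has mean reward $hk_i$.

**The priors are indistinguishable.** The $n$ sample means are sufficient statistics. After scaling by $\sqrt\ell$, the $i$-th has law $\mathcal N(k_i/\sqrt{2K},1)$ given $k_i$. Let $\phi$ be the standard normal density. For one action, the total variation distance between the two mixtures is
$$4^{-K}\Big\|\sum_k(-1)^k\binom{2K}{K+k}\phi\Big(\cdot-\frac k{\sqrt{2K}}\Big)\Big\|_1\le4^{-K}(2K)^{-K}\|\phi^{(2K)}\|_1\le4^{-K}.$$
The first step bounds a finite difference of order $2K$ by the corresponding derivative. The second uses $\|\phi^{(2K)}\|_1\le\sqrt{(2K)!}$, which follows from the second moment of the Hermite polynomial. For the whole data set, the distance is at most $n4^{-K}\le1/n$.

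**The priors are separated.** We use the identities
$$|k|^p=c\int_0^\infty\frac{1-\cos ky}{y^{1+p}}\,dy,\qquad\sum_k(\pi_0-\pi_1)(k)\cos ky=2\sin^{2K}(y/2).$$
For $|y-\pi|\le K^{-1/2}$, we have $\sin^{2K}(y/2)\ge(1-\frac1{4K})^K\ge3/4$. Hence
$$\Lambda:=\sqrt2(\bar\zeta_1-\bar\zeta_0)=c\,h^p\int_0^\infty\frac{\sin^{2K}(y/2)}{y^{1+p}}\,dy\ge c\,h^pK^{-1/2}.$$
Because $K\ell=\sqrt{5T}K^{3/2}$, this gives $\Lambda^2\ge c\,T^{-p/2}K^{-4}$.

**The sketch sees the separation.** The matrix $C=C_T$ is deterministic. By (2), $C_{00}\ge T/2-T/m\ge T/6$, and the block of $C$ on coordinates $1,\dots,n$ has operator norm at most $\ell/2$. Define
$$F(\theta)=e_0^\top C\theta/C_{00}=\theta(0)+\sum_{i\ge1}F_i\,\theta(i),\qquad F_i=C_{0i}/C_{00}.$$
The Cauchy–Schwarz inequality gives $\|\theta\|_C^2\ge C_{00}F(\theta)^2$. The Schur complement of $C_{00}$ is positive semidefinite, so $\sum_iF_i^2\le\ell/(2C_{00})\le3/n$.

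Under prior $b$, $F(\theta_\star)$ thus has mean $\sqrt2\bar\zeta_b$ and variance at most $2h^2K\cdot3/n=3/T$. Since $T\Lambda^2\to\infty$, it lies within $\Lambda/4$ of its mean with probability $1-o(1)$.

**Testing.** Draw $b$ uniformly, and guess it by comparing $F(\widehat\theta)$ with the midpoint of the two means. Every test errs with probability at least $(1-1/n)/2$. Hence $|F(\widehat\theta-\theta_\star)|\ge\Lambda/4$ with probability at least $1/2-o(1)$. For large $n$, some fixed $\theta_\star$ makes this probability at least $1/3$. On that event,
$$\|\widehat\theta-\theta_\star\|^2_C\ge T\Lambda^2/96\ge c_pT^{1-p/2}/\ln^4T.\qquad∎$$

## E Proof of Corollary 1

We follow the self-bounding argument of Abeille et al. (2021), on the good event of Appendix C. Since $\alpha_2=\lambda$, we have $v_{t,2}=\|x_t\|_{\widetilde H_{t-1}^{-1}}$. Optimism gives $0\le y_t:=z_t^\star-z_t\le2\beta_Tv_{t,2}$.

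Grouping rounds by $\lfloor\bar\rho_{t-1}/\lambda\rfloor$ splits $[T]$ into at most $1+\varepsilon_m$ intervals that are $2$-short. By Lemma 5,
$$\sum_t\mu'(z_t)v_{t,2}^2\le P:=7\iota\gamma^{-2}(1+\varepsilon_m)=\widetilde O(m(1+\varepsilon_m)),$$
and so $\sum_tv_{t,2}^2\le\kappa_{\mathcal X}P$. The first inequality in (11) gives
$$\mu(z_t^\star)-\mu(z_t)\le\mu'(z_t)y_t+RLy_t^2,\qquad\sum_t\mu'(z_t)\le T/\kappa_\star+R\,\mathrm{Regret}_T.$$
By the Cauchy–Schwarz inequality,
$$\mathrm{Regret}_T\le2\beta_T\sqrt{P\,(T/\kappa_\star+R\,\mathrm{Regret}_T)}+4RL\kappa_{\mathcal X}\beta_T^2P.$$
Solving this inequality gives
$$\mathrm{Regret}_T\le4\beta_T\sqrt{PT/\kappa_\star}+(4R+8RL\kappa_{\mathcal X})\beta_T^2P.$$
The claim follows from $\beta_T^2=\widetilde O(\lambda+m)$ and $L\kappa_{\mathcal X}\ge1$. ∎
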